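# Optimizing Recommendation Frequency in the Cascade Model: An Õ(N + M²) Algorithm and a Matching Lower Bound for List Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing how many messages to send is a basic step in cascading bandits with user abandonment. In the model of Wang, Cao, Zhang and Qi, a platform selects and orders up to M of N messages, and users become less patient as the number of messages grows. We study how far the dynamic programming solution of this problem can be improved. We first give an exact algorithm that uses O(N log N + M² log³ N) arithmetic operations. We then prove an unconditional Ω(N + M²) lower bound for *list algorithms*: deterministic exact algorithms that concatenate lists and test linear combinations of a bounded number of their payoffs. This class contains both the dynamic program and our algorithm. For unrestricted algorithms, we reduce (min,+)-convolution verification to finding the best frequency, and 3SUM to computing the payoffs of all frequencies, both at high accuracy. These reductions use only two reward values, whereas identical rewards allow near-linear time.

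## 1 Introduction

A platform that sends more messages in a fixed window gets more chances of a click, but it also drives more users away. Wang et al. [1] model this by a cascade in which a user who skips a message stays with probability q(m), where m is the total number of messages. They find the best number and sequence of messages by dynamic programming. Their learning algorithm solves this planning problem, with optimistic estimates, for every arriving user.

Changing m changes q(m), and when rewards differ it also changes the best order of the messages. We ask how much work can nevertheless be shared among the M frequencies.

**Contributions.**

1. After O(N log N) preprocessing, an optimal list for any length m and any staying probability can be found with O(m log³ N) arithmetic operations. The frequency problem therefore takes O(N log N + M² log³ N) operations (Theorem 3.4). The algorithm also works in finite precision (Proposition 3.5).
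2. Every list algorithm of bounded arity needs Ω(N + M²) steps (Theorem 3.10). This holds even though a list, once built, may be evaluated at every frequency for free. Our algorithm is thus optimal in this class up to logarithmic factors.
3. With identical rewards, the payoffs of all frequencies can be computed to high accuracy in near-linear time (Proposition 3.6). With rewards in {1/2, 1}, the same task is at least as hard as 3SUM, and finding the best frequency is at least as hard as verifying a (min,+)-convolution (Theorem 3.9).

These results concern computation, not regret. For unrestricted algorithms we prove only the reductions. They are valid whatever the true complexity of those two problems is, and no result here assumes a hardness conjecture.

**Related work.** For a fixed length, the ordering rule and the dynamic program appear in Aggarwal et al. [2] and Kempe and Mahdian [3]. Running that program for every m costs O(MN log N + NM²). Aggarwal et al. also give an O(N log N + m² log² N) algorithm for one length, hence O(MN log N + M³ log² N) for the frequency problem. These are the best earlier bounds we know. Cao and Sun [4] treat abandonment that does not depend on the frequency. Exact optimality of greedy selection is known [2, 5, 6], and Lemma 3.2 is a version that tolerates errors.

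Our tree adapts the bridge technique of Overmars and van Leeuwen [7]. List algorithms extend the r-linear decision trees studied by Erickson [8]. The use of an input with many ties follows Rabin [9], and counting short segments is an idea from grammar compression [10]. The hard instances use a regime in which the ordering rule becomes Smith's scheduling rule [11]. See [12, 13] for 3SUM and (min,+)-convolution.

## 2 Notations

- N, M: the number of messages and the maximum list length, with M ≤ N
- v_i ∈ (0,1], R_i ∈ [0,1]: the attraction probability and the reward of message i
- 1 ≥ q(1) ≥ ⋯ ≥ q(M) > 0: the staying probabilities
- list: a sequence of distinct messages; a *segment* is a contiguous part of a list
- w_i(S,q): the examine probability, equal to the product of q(1 − v_j) over all j preceding i in S, and to 0 if i ∉ S
- U(S,q) = Σ_i w_i(S,q) v_i R_i: the expected payoff; for a set Y, U(Y,q) is the payoff of its best order
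- F(m,q): the largest payoff of a list of length m
- frequency problem: maximize U(S, q(|S|)) over lists with 1 ≤ |S| ≤ M
- a_i = v_i R_i, b_i = q(1 − v_i), y_i = 1 − b_i, for a fixed q, which we then omit from U and F
- γ_i = a_i / y_i ∈ [0,1]: the characteristic parameter
- φ_i(x) = a_i + b_i x; the *map* of the list (i₁, …, i_m) is φ_{i₁} ∘ ⋯ ∘ φ_{i_m}, and its value at 0 is the payoff
- C(n,k): a binomial coefficient
- Õ: hides factors polynomial in log N, log(1/ε) and the bit length of an input number

A **list algorithm of arity r ≥ 2** is a deterministic algorithm that knows v and q and computes with them for free. It keeps a pool of lists, initially the one-message lists, and may add any segment of a pool list for free. It has two kinds of steps, and tests are its only access to R.

- *Concatenation:* add to the pool the concatenation of two disjoint pool lists.
- *Test:* learn the sign (−, 0 or +) of λ₀ + Σ_{l=1}^{r} λ_l U(Q_l, q(m_l)). The algorithm chooses the real numbers λ_l, the pool lists Q_l and the indices m_l. The index m_l need not equal |Q_l|.

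For every R ∈ [0,1]^N, the algorithm must halt and name an optimal list, which need not be in the pool. Sorting by γ and filling the dynamic programming table is a list algorithm of arity 2.

## 3 Proofs

We begin with a coupling that expresses the payoff as an expected maximum, the form used in [5, 6].

### 3.1 Structure of optimal lists

**Lemma 3.1** Descending order of γ is optimal for every set Y. It is the only optimal order if the γ_i are distinct and all y_i < 1. Let P_Y(z) be the product of b_i over all i ∈ Y with γ_i > z. Then, for j ∉ Y,

U(Y) = ∫₀¹ (1 − P_Y(z)) dz,  U(Y ∪ {j}) − U(Y) = y_j ∫₀^{γ_j} P_Y(z) dz.  (1)

*Proof.* Mark each message i independently with probability y_i. The payoff of a list is the expected value of γ at its first marked message, counted as 0 if there is none. This is at most the expected maximum of γ over marked messages, with equality in descending order. Under the extra assumptions, an inverted pair is the whole marked set with positive probability, so any other order is strictly worse. The maximum is at most z with probability P_Y(z), which gives (1). □

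The ordering rule corresponds to Theorem 2.2 of [1]. The denominator is printed in that paper's supplement as 1 − v(1 − q), and should read 1 − q(1 − v).

**Lemma 3.2** If |Y| = k < N, then some j ∉ Y satisfies F(k+1) − U(Y ∪ {j}) ≤ F(k) − U(Y).

*Proof.* Let Y\* be an optimal set of size k + 1. Let j have the largest γ in Y\* ∖ Y, and put Y′ = Y\* ∖ {j}. For z ≥ γ_j, every i ∈ Y′ with γ_i > z lies in Y, so P_Y(z) ≤ P_{Y′}(z). Hence

U(Y′) − U(Y) ≤ ∫₀^{γ_j} (P_Y − P_{Y′}).

By (1),

U(Y\*) − U(Y ∪ {j}) = U(Y′) − U(Y) − y_j ∫₀^{γ_j} (P_Y − P_{Y′}) ≤ b_j (U(Y′) − U(Y)) ≤ F(k) − U(Y). □

Thus greedy selection is optimal, and errors made in its iterations at most add up.

### 3.2 The algorithm

The order by γ depends on q, so we organize the messages by v instead. Label them so that v₁ ≥ ⋯ ≥ v_N. Then b₁ ≤ ⋯ ≤ b_N for every q.

Take a balanced binary tree with leaves 1, …, N + 1. Each leaf is *available* or not, and leaf N + 1 never is. Leaf i also carries a possibly empty list, its *block*, with map g_i. For a node I, define:

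- g_I: the composition of the g_i below I, with lower leaves applied first;
- Φ_{I,i}: the same composition with φ_i applied immediately after g_i;
- H_I: the pointwise maximum of Φ_{I,i} over available leaves i below I.

**Lemma 3.3** The tree can be maintained so that H_I(x) and a maximizing leaf are found with O(log N) operations, and a leaf is changed with O(log³ N) operations. The tree with empty blocks and all messages available is built with O(N log N) operations and serves every q.

*Proof.* Let I′ and I″ be the lower and upper children of I. Then

H_I = max(g_{I″} ∘ H_{I′}, H_{I″} ∘ g_{I′}).

The slope of Φ_{I,i} is b_i times the slope of g_I, so it is nondecreasing in i. Therefore

D_I = H_{I″} ∘ g_{I′} − g_{I″} ∘ H_{I′}

is continuous and nondecreasing. At I we store g_I and a threshold θ_I ∈ [−∞, ∞] such that D_I(x) ≤ 0 for x < θ_I and D_I(x) ≥ 0 for x ≥ θ_I. If one child has no available leaf, an infinite threshold points to the other.

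To evaluate H_I(x), descend to I′ with argument x if x < θ_I, and otherwise to I″ with argument g_{I′}(x). At height h this costs O(h).

To compute θ_I, trace one descent in each child with x left unspecified. Each comparison has the form g(x) ≥ θ_J for a known nondecreasing affine map g. If its outcome does not depend on x, follow it. Otherwise it reads x ≥ x_J for a computable point x_J. Evaluate D_I(x_J), and take the upper branch exactly when this value is negative.

Let x₋ be the largest tested point with D_I < 0, and x₊ the smallest with D_I ≥ 0. Their default values are −∞ and +∞. Every x between them follows both traced descents, so on this interval D_I is the difference of two known lines.

- If the slopes differ, the lines cross in (x₋, x₊], and we let θ_I be the crossing point.
- If the difference is a negative constant, then x₊ = +∞, and we put θ_I = +∞.
- If it is a nonnegative constant, then x₋ = −∞, and we put θ_I = −∞.

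A threshold thus costs O(h²). Changing a leaf affects O(log N) thresholds, and building the tree costs O(N) after sorting. Finally, φ_i(x) = a_i + (1 − v_i)(qx). With empty blocks, the thresholds for q are therefore those for q = 1 divided by q. □

**Theorem 3.4** After O(N log N) preprocessing, an optimal list for any given length m and staying probability q can be found with O(m log³ N) arithmetic operations and comparisons. The frequency problem is thereby solved with O(N log N + M² log³ N) operations, by a list algorithm of arity 6.

*Proof.* We implement greedy selection. Let Y be the selected set. The other messages are available. For u ∈ Y, let home(u) be the first available leaf j with γ_j ≥ γ_u, or N + 1 if there is none. It is nondecreasing in γ_u.

We keep two trees. In the first, all blocks stay empty. Since γ_j ≥ z is equivalent to φ_j(z) ≥ z, we can find home(u) in this tree by going to the lower child whenever H_{I′}(γ_u) ≥ γ_u. This costs O(log² N).

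In the second tree, the block of leaf j consists of all u with home(u) = j, in descending order of γ. Each block is stored as a balanced search tree with composed maps, so splitting, joining and insertion cost O(log N).

*Selection.* For available i, the value Φ_{root,i}(0) is the payoff of some order of Y ∪ {i}. Call i a *record* if γ_i > γ_j for all available j < i. For a record i, we have home(u) ≤ i exactly when γ_u ≤ γ_i. The order is then descending, and Φ_{root,i}(0) = U(Y ∪ {i}).

Every available i has a record j ≤ i with γ_j ≥ γ_i. Since y_j ≥ y_i, (1) shows that j is at least as good an addition as i. Hence any leaf attaining H_root(0) is a greedy choice.

*Update.* After selecting i, make it unavailable in both trees. Only the messages in its block change home, and they move to leaves above i. Among those still to be moved, take the one with smallest γ and compute its new home j. Split off all those with γ ≤ γ_j, or all of them if j = N + 1, and append this piece to the block of j. Repeat until none remain. Then insert i into the block of home(i).

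The moved messages have γ ≤ γ_i. A message previously in the block of a leaf j > i has γ > γ_i. So appending preserves the order, and a previously nonempty block receives everything that remains.

Consequently, an iteration that moves ν pieces increases the number of nonempty blocks by at least ν − 2. That number never exceeds m, so at most 3m pieces move in total. The m iterations change O(m) leaves and cost O(m log³ N). We output the concatenated blocks and undo all changes. Summing over m ≤ M gives the second bound.

*Arity.* Every map used above is the map of a list, each composition is one concatenation, and slopes do not depend on R. A finite threshold is a linear combination of two payoffs, and a point x_J is a combination of three. The largest comparison is g(x_J) ≥ θ_{J′}, which involves 1 + 3 + 2 payoffs. □

The structure also suits online use. If it is kept as an AVL tree, changing one estimate v_i costs O(log³ N). Messages already sent to a user can be made unavailable before her remaining list is planned.

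**Proposition 3.5** For rational inputs, a list whose payoff is within ε of the optimum of the frequency problem can be found with Õ(N + M²) bit operations.

*Proof.* Each γ_i, each threshold of the first tree and each unchanged threshold of the second involves O(1) input numbers. We keep these exactly. We round the coefficients of composed maps down to multiples of 2^{−p}. All maps are 1-Lipschitz self-maps of [0,1], so every g_I(x) and Φ_{I,i}(x) on [0,1] is computed within ζ = N^{O(1)} 2^{−p}.

Suppose that descents in the children of I return a leaf within δ of the maximum, for all arguments in [0,1]. Then D_I can be estimated within δ + 2ζ. Bisect [0,1] on the sign of this estimate until the interval has length at most ζ. Let θ_I be its left endpoint, or +∞ if its right endpoint is 1.

Since D_I is nondecreasing and 1-Lipschitz, the choice of branch loses at most δ + 3ζ. Rounding the argument loses at most 2ζ, and the descent in the child loses at most δ. The error at I is therefore at most 2δ + 5ζ. At the root it is N^{O(1)} ζ. By Lemma 3.2, p = O(log(N/ε)) suffices. □

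The M optimal lists have total length Θ(M²), but this alone does not force quadratic time.

**Proposition 3.6** With identical rewards and rational inputs, all the values F(m, q(m)) can be computed within ε with Õ(N) bit operations.

*Proof.* Both y_i and γ_i are now nondecreasing in v_i. By Lemma 3.1, the list (1, …, m) is optimal for every q. Hence F(m,q) = Σ_{k<m} π_k q^k, where π_k = a_{k+1} Π_{l≤k} (1 − v_l) and Σ π_k ≤ 1. Compute the π_k from below with total error at most ε/3.

Put ℓ = ⌈ln(3/ε)⌉ and s = 1 − q. The terms with ks > ℓ contribute at most ε/3. For the others, Taylor's theorem gives

|q^k − Σ_{j<8ℓ} C(k,j)(−s)^j| ≤ ℓ^{8ℓ}/(8ℓ)! ≤ ε/3.

Tabulate Σ_{k<h} π_k C(k,j) for all h ≤ M and j < 8ℓ. Each required value is then a combination of 8ℓ table entries. □

### 3.3 Instances with two reward values

Fix integers n ≥ 3 and Λ ≥ 1, and integers p_i, p′_j ∈ [0,Λ] for 0 ≤ i, j < n. For a sufficiently large absolute integer constant C₀, put

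K = C₀n²Λ²,  η = K^{−4},  ω = η²/(2K³),  κ = 3C(n,2) + 2n².

We use three kinds of messages.

| Message | Attraction probability | Reward |
|---|---|---|
| A_i | η/(2K − p_i) | 1 |
| B_j | 2η/(K + p′_j) | 1/2 |
| filler of weight d ∈ (0,K] | ωd | 1 |

The A_i and B_j form the *core* 𝒞. For τ ∈ [0,Λ], define

q_τ = 1 − η/(K − τ),  Ψ(τ) = Σ_{i,j} (τ − p_i − p′_j)₊ − κτ.

Note that q_τ decreases in τ.

**Lemma 3.7** There is a number U₀ such that the following hold for every τ ∈ [0,Λ] and every set E of at most 3n fillers, with total weight d(E).

(a) |U(𝒞 ∪ E, q_τ) − U₀ − ω(Ψ(τ) + d(E))| ≤ ω/20.

(b) A list of at most 5n core messages and fillers that omits a core message earns less than U(𝒞 ∪ E, q_τ) − ω, under any staying probability.

(c) Suppose that the p_i are distinct, the p′_j are distinct, the weights in E are distinct, and τ is an integer different from every p_i + p′_j. Then the optimal order of 𝒞 ∪ E is unique. The A_i appear by decreasing p_i and the B_j by increasing p′_j, and A_i precedes B_j exactly when p_i + p′_j > τ. The fillers come last, by decreasing weight.

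*Proof.* Put t = K − τ, s = η/t and z_u = s + v_u ≤ 4η/K. On a list of at most 5n messages, Σ a_u ≤ Σ z_u ≤ η, and the fillers have total attraction at most η². Expanding the examine probabilities gives

U(S, q_τ) = Σ_u a_u − Σ_{u before u′} z_u a_{u′} + O(η³).

For a core message, write a_u = η/x_u. Then z_u = a_u ρ_u, where ρ_u = 1/R_u + x_u/t.

In the double sum, the terms in which u′ is a filler total at most η³. The terms in which a filler precedes a core message are nonnegative, and they disappear when the fillers come last. Sorting the core by increasing ρ minimizes the terms of all core pairs at once. Thus

U(𝒞 ∪ E, q_τ) = Σ_{u∈𝒞} a_u + ωd(E) − η²G + O(η³),

where G is the sum of min(ρ_u, ρ_{u′})/(x_u x_{u′}) over unordered core pairs.

Let ≺ put all A messages before all B messages, with each kind ordered by increasing x_u. We have

ρ_{A_i} − ρ_{B_j} = (τ − p_i − p′_j)/t  and  1/t = 1/K + τ/(Kt).

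Therefore, for some G₀ independent of τ,

G = G₀ + Σ_{u≺u′} τ/(K t x_{u′}) − Σ_{i,j} (τ − p_i − p′_j)₊/(t x_{A_i} x_{B_j}).

Up to factors 1 + O(Λ/K), the numbers t, x_{A_i} and x_{B_j} equal K, 2K and K. The later message u′ is an A message in C(n,2) pairs and a B message in C(n,2) + n² pairs. Hence

G = G₀ − Ψ(τ)/(2K³) + O(n²Λ²/K⁴).

Since η³ = 2ω/K, the total error in the payoff is O(ω/C₀). This proves (a).

A list as in (b) earns at most Σ_{u∈𝒞} a_u − η/(2K) + η². The set 𝒞 ∪ E earns at least Σ_{u∈𝒞} a_u − η². The difference exceeds ω, which proves (b).

For (c), a core message has 1/γ_u = ρ_u − s/R_u ≤ 6. Any two values of ρ differ by at least 1/K > 2s, so decreasing γ is the same order as increasing ρ. A filler has 1/γ = s/(ωd) + q_τ > 6, which decreases in d. Now apply Lemma 3.1. □

Next we choose fillers that compensate for the loss of patience at each frequency. Given integers α_i, β_j, c_k ∈ [0,W], with W ≥ 1 and indices in {0, …, n − 1}, put

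L = 20n²W,  Λ = nL,  p_i = iL + α_i,  p′_j = jL + β_j,  τ_k = kL + c_k,

Ψ_k = Σ_{i+j<k} (τ_k − p_i − p′_j) − κτ_k.

The *calibrated instance* has N = M = 3n − 1. It consists of the core and fillers of weights d_k = Ψ_{k−1} − Ψ_k for 1 ≤ k < n. We set q(2n + k) = q_{τ_k}, and q(m) = q(2n) for m < 2n. Prefix sums compute the instance with O(n) arithmetic operations.

**Lemma 3.8** The weights satisfy L ≤ d_k ≤ K − 1 and d_k − d_{k+1} ≥ L. With ξ_k = Σ_{i+j=k} (c_k − α_i − β_j)₊, we have

|F(2n + k, q(2n + k)) − U₀ − ω(Ψ₀ + ξ_k)| ≤ ω/20  for 0 ≤ k < n.

*Proof.* We have Σ_{i+j<k} (k − i − j) = C(k+2,3). The numbers α, β and c contribute at most n²W + κW ≤ L/4 to Ψ_k in absolute value. So Ψ_k is within L/4 of L(C(k+2,3) − κk), and d_k is within L/2 of L(κ − C(k+1,2)). The bounds on the weights follow.

The number τ_k − p_i − p′_j is positive if i + j < k and negative if i + j > k. Hence Ψ(τ_k) = Ψ_k + ξ_k. The k heaviest fillers have total weight Ψ₀ − Ψ_k. Lemma 3.7(a) and (b) finish the proof. □

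**Theorem 3.9** Each of the following problems, on sequences of n integers in [1,W], reduces in Õ(n) time to one instance with N = M = O(n), rewards in {1/2, 1}, numbers of O(log nW) bits, and accuracy ε = (nW)^{−O(1)}.

(a) Deciding whether α_i + β_j ≥ c_{i+j} for all i + j < n reduces to finding an m such that F(m, q(m)) is within ε of the optimum.

(b) Deciding whether p_i + p′_j = z_l for some i, j, l (3SUM) reduces to computing all the values F(m, q(m)) within ε.

In each case, an Õ(M^σ) algorithm with σ ≥ 1 gives an Õ(n^σ) algorithm for the stated problem.

*Proof.* For (a), use the calibrated instance with ε = ω/2. Lemma 3.7(b) excludes lengths below 2n. The ξ_k are nonnegative integers. If any is positive, Lemma 3.8 shows that the returned length 2n + k has ξ_k > 0. We check this one value directly.

For (b), take Λ = W + 1. Let τ₀ < τ₁ < ⋯ be the distinct numbers among all z_l − 1, z_l and z_l + 1. Use the core and one filler of weight 1 for each index k ≥ 1. Set q(2n + k) = q_{τ_k}, and q(m) = q(2n) for m < 2n. With ε = ω/20, Lemma 3.7 determines

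Ψ(z_l + 1) − 2Ψ(z_l) + Ψ(z_l − 1)

within 2/5. This integer is the number of pairs with p_i + p′_j = z_l. □

Up to negation and a shift, the problem in (a) is MaxConv UpperBound of [13].

### 3.4 The lower bound for list algorithms

With identical rewards, M − 1 concatenations build the optimal lists of all frequencies. We now show that such sharing is impossible in general, even through cancellations among payoffs of other lists.

**Theorem 3.10** There are absolute constants c₀ > 0 and M₀ such that the following holds whenever N ≥ M ≥ M₀ and 2 ≤ r ≤ M^{1/9}. For some v and q, every list algorithm of arity r makes at least c₀M²/r⁹ concatenations on some reward vector, even if it is asked only for an optimal length. For fixed r, finding an optimal list takes Ω(N + M²) steps in the worst case.

*Proof.* Let n = ⌊(M + 1)/3⌋.

**Step 1: n frequencies tie.** Take the calibrated instance with W = 1, α_i = 1 and β_j = c_k = 0. All ξ_k vanish. Let S_k be the optimal order, under q(2n + k), of the core and the first k fillers. Write ℓ_k = U(S_k, q(2n + k)). By Lemma 3.7(c), A_i precedes B_j in S_k exactly when i + j ≥ k. In particular, S_k contains the segment

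A_k, B₀, A_{k−1}, B₁, …, A₀, B_k.  (2)

We adjust the weights in turn to make all ℓ_k equal. Suppose ℓ_{k−1} = ℓ₀. By Lemma 3.7(a), the sum of the first k − 1 weights has changed by at most 1/10. The same lemma shows that ℓ_k − ℓ₀ is negative when the kth weight is d_k − 1 and positive when it is d_k + 1. Some intermediate weight gives ℓ_k = ℓ₀. Consecutive weights still differ by at least L − 2, so by Lemma 3.7 the lists S₀, …, S_{n−1} are the only optimal lists.

To reach the given N and M, add fillers of weight 1, and put q(m) = 1/2 for m ≥ 3n. The new fillers are too light to be selected. The new lengths earn at most 2η/K, whereas ℓ₀ ≥ nη/K − η². The optimal lists are therefore unchanged. Halve all rewards, so that R ∈ (0,1)^N.

Under small changes of v, q and R, every optimal list remains one of the S_k. Perturb v and q so that q is decreasing and the numbers 1 − v_i and q(m) are algebraically independent over the rationals. The equations ℓ_k = ℓ₀ form a triangular linear system with nonzero diagonal in the rewards of the first n − 1 fillers. A small change of those rewards restores all ties.

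Fix these v and q. The ℓ_k are now linear forms in R, and the triangular structure makes them linearly independent. Let T be the subspace on which they are all equal.

**Step 2: each ℓ_k occurs in a test.** The decision tree contains countably many tests, each an affine function of R. Choose R⁰ ∈ T close to the point just constructed, such that every test that vanishes at R⁰ vanishes on all of T.

Consider the tests with outcome 0 in the run on R⁰. Each has the form Σ_k μ_k ℓ_k. Let T′ be their common zero set. All inputs in T′ close to R⁰ produce the same run and the same answer 2n + k\*. Each linear form ℓ_k − ℓ_{k\*} thus has a local maximum on T′ at R⁰, where it equals 0. It must vanish on T′, so it lies in the span of these tests.

It follows that, for every k, some test in the run has μ_k ≠ 0. Comparing the coefficients of v_i R_i in that test gives a vector identity

Σ_{j∈J} μ_j w(S_j, q(2n + j)) = Σ_{l=1}^{r} λ_l w(Q_l, q(m_l)).  (3)

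Here the Q_l are pool lists, J is the support of μ, and k ∈ J.

**Step 3: |J| ≤ r.** Suppose that j ∈ J and that 2n + j is none of the m_l. By (3), w(S_j, q(2n + j)) lies in the span of at most n − 1 + r vectors whose entries do not involve q(2n + j). Choose a basis among those vectors.

Membership in their span is expressed by the vanishing of minors. These minors are integer polynomials in algebraically independent numbers, so they vanish identically. Hence w(S_j, x) lies in the same span for every real x.

The nonzero coordinates of w(S_j, x) are nonzero multiples of distinct powers of x. As x varies, these vectors span a space of dimension 2n + j > n − 1 + r. This is a contradiction, so |J| ≤ r.

**Step 4: sets of predecessors must match.** Fix k with n/2 ≤ k < n, and let w⁰ = w(S_k, q(2n + k)). By (3), w⁰ lies in the span of linearly independent vectors w¹, …, w^p with p ≤ 2r − 1. Each w^l is an examine vector of a list Q^l, which is either a pool list or some S_j with j ≠ k.

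Regard w⁰, …, w^p as columns. Choose p rows on which w¹, …, w^p are independent. Let Δ_l be the minor on those rows that omits column l, so that Δ₀ ≠ 0. Adding any row i gives a zero determinant. Expanding along that row yields

w⁰_i Δ₀ = Σ_{l=1}^{p} ± w^l_i Δ_l.  (4)

By algebraic independence, (4) is an identity of polynomials in the 1 − v_u and the q(m).

Let e(S,i) ∈ {0,1}^N indicate the predecessors of i in S. This is the exponent vector of the monomial w_i(S,q) in the variables 1 − v_u. Let V be the span of the exponent vectors of all nonzero entries in the p chosen rows. Then dim V ≤ p(p + 1) < 4r², and every monomial of every Δ_l has its exponent vector in V.

For i ∈ S_k, the left side of (4) is nonzero, and each of its monomials must occur on the right. So there is an index l(i) such that i ∈ Q^{l(i)} and

e(S_k, i) − e(Q^{l(i)}, i) ∈ V.  (5)

Choose a set Z of dim V coordinates that determine the vectors of V. Color each i ∈ S_k by the pair consisting of l(i) and the set of messages of Z that precede i in Q^{l(i)}. The number of colors is at most p(|Z| + 1), which is less than h = 8r³.

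**Step 5: the pool contains many short segments.** From A_k, …, A₀, form ⌊(k + 1)/h⌋ disjoint groups of h consecutive terms. They span disjoint segments of (2). Discard the groups whose segments meet Z. There are fewer than 4r² of these.

Each remaining group contains two messages A_i and A_{i′} of the same color, with i > i′. Let Q be the list of that color. Their vectors in (5) agree on Z and are therefore equal. Hence

e(Q, A_{i′}) − e(Q, A_i) = e(S_k, A_{i′}) − e(S_k, A_i).

So A_i precedes A_{i′} in Q. The segment of Q that starts at A_i and ends just before A_{i′} consists, in some order, of exactly

A_i, …, A_{i′+1}  and  B_{k−i}, …, B_{k−i′−1}.  (6)

In S_j, every B message between A_i and A_{i′} has its subscript in [j − i, j − i′ − 1]. This is compatible with (6) only if j = k. Thus Q is a pool list.

The segment (6) has length between 2 and 2h. Its first message determines i, and its smallest B subscript then determines k. Different choices of k and of the group therefore give different segments. Since r⁵ ≤ M^{5/9}, for large M the pool lists contain at least

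⌊n/2⌋ (⌊n/(2h)⌋ − 4r²) ≥ n²/(8h)

distinct segments of length between 2 and 2h.

Initially there are no such segments. A concatenation creates at most 4h² new ones, because each must cross the junction. The run therefore makes at least n²/(32h³) ≥ c₀M²/r⁹ concatenations.

**Step 6: the term N.** Take v_i = 1/2 for all i and R = 0. If message i appears in no step, setting R_i = 1 leaves the run unchanged, and the output must then begin with i. So at most one message appears in no step. Each step introduces at most r new messages, which forces at least (N − 1)/r steps. The larger of the two lower bounds is Ω(N + M²) for fixed r. □

## 4 Conclusion

Among list algorithms of any fixed arity r ≥ 6, the planning problem of [1] has complexity N + M² up to logarithmic factors. The catalog needs to be processed only once for all frequencies, but with unequal rewards the work of assembling lists cannot be shared among them in the worst case. We have not determined the complexity for unrestricted algorithms, and our lower bounds do not address coarse approximation.
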